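# Funnel control of nonlinear systems under output measurement losses: quasi-analyticity and the longest admissible loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking for unknown control-affine systems with known relative degree, positive definite gain and bounded-input bounded-state internal dynamics, when the measurement may be lost without warning. The error has to remain in a fixed funnel, of radius bounded away from zero, also during the losses. Suppose that the Lie derivatives of order $k$ of the output are bounded by $KH^k\mu_1\cdots\mu_k$ on the operating region, where $\mu_k/k\ge1$ is nondecreasing. Suppose also that sensor and actuator errors are at most $\varepsilon$, and that the measurement is available for a fixed minimal time initially and between losses. We prove that the longest loss which one controller can tolerate for this whole class is $\sum_{k\le\ln(1/\varepsilon)}1/\mu_k$, up to a constant factor and an additive constant. Hence sufficiently accurate signals allow losses of any given duration if, and only if, the class is quasi-analytic. For analytic systems the longest loss is of order $\ln\ln(1/\varepsilon)$. No global Lipschitz condition is needed. The controller is explicit and uses neither a model nor output derivatives.

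**Keywords:** nonlinear systems, funnel control, measurement losses, quasi-analytic classes, limits of feedback

## 1 Introduction

We ask for how long an unknown nonlinear system can be kept within prescribed error bounds after its output measurement has disappeared. Feedback cannot act during such a loss, and without a model there is no obvious substitute. The solution may even blow up before the signal returns.

Losses are well studied in networked control. If a model is known, a predictor may replace the missing signal; see [6] for linear systems. Conditions on the duration of the losses for known nonlinear systems are given in [5]. Unknown linear systems are treated by learning in [8], and prediction from past control commands is proposed in [11]. These works concern stability, regulation or average performance rather than prescribed error bounds.

Such bounds are the subject of funnel control, which was introduced in [13] and is surveyed in [3]. It tolerates sampling if the sampling period is small [14]. Arbitrary input update schedules were recently treated for first-order systems in [20], under a growth condition and with the bound imposed on a shifted error.

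Measurement losses were brought into funnel control by Berger and Lanza [4]. For linear minimum phase systems they switch the input off during a loss and afterwards restart with a widened funnel. In the presence of internal dynamics they need short losses and long periods of availability. They leave three problems open: to improve these conditions, to exploit non-zero inputs during a loss, and to treat nonlinear systems. For the last one they expect that a Lipschitz condition is indispensable.

We show that the nonlinear problem is governed by the regularity of the system. For the class described in the abstract and in Section 2, let $\Delta^*(\varepsilon)$ be the supremum of the loss durations for which some controller keeps the error in the original funnel at all times. Theorem 4.2 states that

$$
\frac{1}{5\mathrm eUH}\sum_{k\le \ln(1/\varepsilon)}\frac1{\mu_k}-C\;\le\;\Delta^*(\varepsilon)\;\le\;\frac1H\sum_{k\le \ln(1/\varepsilon)}\frac1{\mu_k}+C .
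$$

Here $U$ is an input bound, and neither $U$ nor $C$ depends on $\varepsilon$ or on the state dimension. The upper bound holds for all deterministic causal controllers. Thus the Denjoy–Carleman condition $\sum_k1/\mu_k=\infty$ decides whether long losses can be bridged. Polynomial systems with finite escape times are covered, so a global Lipschitz condition is not necessary. A time-varying example shows that it is not sufficient either (Proposition 4.5). To our knowledge, no characterization of this kind was previously available.

The controller periodically applies a short probing input. From the response it computes all Lie derivatives of the output up to a high order. These initialize a bilinear predictor whose order is lowered step by step as the data age. The predicted output and its derivatives are fed to the funnel controller of [2].

Several ingredients are borrowed. The predictor is a truncated Chen–Fliess expansion [7], as used for learning control in [9, 19]. Its error estimate adapts Bang's proof of the Denjoy–Carleman theorem [1, 16] to systems with inputs. Continuation with decreasing order appears in [10], and the exponential loss of digits in the continuation of a single analytic function is quantified in [23]. Inputs which distinguish analytic systems in one experiment are known to exist [21, 22]. We need an explicit version, which we build from Prouhet's substitution [18] and a commutator argument familiar from nilpotent groups [17]. Alternation of probing and control is used for linear systems in [15]. Our negative results follow the approach to the capability of feedback in [24, 25] and use the convolution construction of [12, Sec. 1.3].

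**Nomenclature.** $\|\cdot\|$ is the Euclidean or induced matrix norm, $\|\cdot\|_1$ is the sum norm, and $\mathrm e$ is Euler's number. $\mathcal W^{k,\infty}$ is the space of functions whose weak derivatives up to order $k$ are essentially bounded. A *word* $w$ is a finite string over $\{0,\dots,m\}$. Its length is $|w|$, the empty word is $\emptyset$, and $0^k$ consists of $k$ zeros. Juxtaposition of words means concatenation.

## 2 Problem formulation and system class

We consider systems

$$
\begin{aligned}
y^{(r)}(t)&=f(z(t))+\Gamma(z(t))\big(u(t)+d(t)\big),\\
\dot\eta(t)&=g(z(t)),\qquad z(0)=z^0,
\end{aligned}\tag{2.1}
$$

where $u(t),y(t)\in\mathbb R^m$, $x=(y,\dot y,\dots,y^{(r-1)})$ and $z=(x,\eta)$. The numbers $m$ and $r$ are known. The $C^\infty$ maps $f,\Gamma,g$, the initial state and the dimension of $\eta$ are unknown. When the sensor works, it delivers $y_{\rm m}=y+\nu$. The errors $\nu$ and $d$ are measurable and, for some $\varepsilon\in[0,1)$,

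$$
\forall\,t\ge0:\quad \|\nu(t)\|\le\varepsilon,\qquad \|d(t)\|_1\le\varepsilon. \tag{2.2}
$$

### 2.1 System class

Write (2.1) as $\dot z=g_0(z)+\sum_{i=1}^m(u_i+d_i)g_i(z)$. The iterated Lie derivatives of the output are defined by $c_\emptyset(z):=y$ and $c_{iw}:=c_w'\,g_i$. With $u_0:=1$ and $d_0:=0$, every solution satisfies

$$
\tfrac{\rm d}{{\rm d}t}\,c_w(z(t))=\sum_{i=0}^m\big(u_i(t)+d_i(t)\big)\,c_{iw}(z(t)).\tag{2.3}
$$

Moreover, $c_{0^k}(z)=y^{(k)}$ for $k<r$.

A *weight* is a sequence $(\mu_k)_{k\ge1}$ such that $\mu_1\ge1$ and $\mu_k/k$ is nondecreasing. We set

$$
M_0:=1,\qquad M_k:=\mu_1\cdots\mu_k,\qquad S(L):=\sum_{1\le k\le L}\frac1{\mu_k},\quad L\in[0,\infty].
$$

The weight is *quasi-analytic* if $S(\infty)=\infty$. Fix a weight and positive numbers $R,\beta,\gamma,K,H$ with $\gamma\le\beta$. Enlarging $K$ if necessary, we always take

$$
K\min\{1,H\}^r\ge\max\{1,R,\beta\}.\tag{2.4}
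$$

The first assumption replaces the minimum phase property.

**Assumption 1.** There is a compact set $Z$ such that every solution of (2.1) on an interval $[0,t]$, for any essentially bounded input, stays in $Z$ provided that $\|x\|\le R$ on $[0,t]$.

**Assumption 2.** On $Z$ we have $\|f\|\le\beta$, $\|\Gamma\|\le\beta$ and $\Gamma+\Gamma^\top\ge2\gamma I$.

The third assumption quantifies regularity.

**Assumption 3.** On $Z$ we have $\|c_w\|\le KH^{|w|}M_{|w|}$ for every word $w$.

**Definition 1.** $\Sigma$ is the class of all systems (2.1), of any state dimension and together with their initial states, which satisfy Assumptions 1–3.

**Remark 2.1.** Assumption 1 holds for every $R$ if the internal dynamics are bounded-input bounded-state stable, that is, if a bound on $x$ implies a bound on $\eta$. If $f,\Gamma,g$ are real analytic, then Assumption 3 holds with $\mu_k=k$ and suitable $K,H$, by Cauchy's estimates and Lemma 2. The same lemma covers the Denjoy–Carleman class of any other weight. Nothing is assumed about growth outside $Z$.

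### 2.2 Control objective

Fix $\varphi\in C^1(\mathbb R_{\ge0})\cap\mathcal W^{1,\infty}$ with $\varphi_-:=\inf\varphi>0$, and put $\varphi_+:=\sup\varphi$. For a reference $y_{\rm ref}\in\mathcal W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$, the error $e=y-y_{\rm ref}$ is required to satisfy

$$
\forall\,t\ge0:\quad\varphi(t)\|e(t)\|<1.\tag{2.5}
$$

In contrast to [4], this includes the times without measurement, and $\varphi$ is never reset.

Let $x_{\rm ref}=(y_{\rm ref},\dots,y_{\rm ref}^{(r-1)})$ and $\sigma(v):=v/(1-\|v\|^2)$. Following [2], for $\zeta=(\zeta_1,\dots,\zeta_r)\in\mathbb R^{rm}$ define

$$
e_0[\zeta]:=0,\qquad e_i[\zeta]:=\zeta_i+\sigma(e_{i-1}[\zeta]),\quad i=1,\dots,r,
$$

on the open set $\mathcal D$ where all $\|e_i[\zeta]\|<1$. We abbreviate $e_i(t):=e_i[\varphi(t)(x(t)-x_{\rm ref}(t))]$, so that $e_1=\varphi e$.

Fix $Y\ge0$ and $q\in(0,1)$. A reference is *admissible* for a given system if

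$$
\|y_{\rm ref}^{(i)}\|_\infty\le Y\quad(0\le i\le r),\qquad \|e_i(0)\|\le q\quad(1\le i\le r).\tag{2.6}
$$

Throughout we assume $R\ge R_0$, where $R_0=R_0(r,\varphi,Y,q)$ is the constant from Lemma 1. Thus the assumptions cover the region in which the funnel controller operates.

## 3 Controller design

### 3.1 Availability and loss of measurement

As in [4], let $a(t)=1$ if $y_{\rm m}(t)$ is received and $a(t)=0$ otherwise. The number $\delta>0$ below is fixed and may be arbitrarily small.

**Assumption 4.** The set $\{a=0\}$ is the union of finitely or infinitely many intervals $(t_k^-,t_k^+]$, $k\ge1$. With $t_0^+:=0$, they satisfy $t_k^+-t_k^-\le\Delta$ and $t_k^--t_{k-1}^+\ge\delta$.

A *controller* is any map from the signals $y_{\rm ref}$, $a$ and $ay_{\rm m}$ to locally essentially bounded inputs such that $u|_{[0,t]}$ depends on $ay_{\rm m}$ only through its restriction to $[0,t]$. It may use all constants introduced so far, but not the individual system.

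**Definition 2.** The pair $(\Delta,\varepsilon)$ is *feasible* if there is a controller with the following property. For every system in $\Sigma$, every admissible reference, every $a$ as in Assumption 4 and all errors (2.2), the closed loop has a solution, and every solution extends to a global one satisfying (2.5). We set

$$
\Delta^*(\varepsilon):=\sup\big(\{0\}\cup\{\Delta>0\mid(\Delta,\varepsilon)\text{ is feasible}\}\big).
$$

### 3.2 Choice of the probing signal

The design parameters are an order $N\ge\max\{2,r\}$ and a rate $\vartheta>0$.

*Step 1.* Define

$$
\Lambda:=33^N(m+1)^{N^2},\qquad \omega_n:=\mathrm e\vartheta\mu_n,\qquad \tau:=\frac1{\omega_N\Lambda^{N+3}},\qquad \varepsilon_N:=(\vartheta\tau)^N=\big(\mathrm e\mu_N\Lambda^{N+3}\big)^{-N}.\tag{3.1}
$$

*Step 2.* List all words of length less than $N$, including $\emptyset$, as $v_0,\dots,v_{J-1}$. With first indices taken modulo $J$, put

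$$
V_{j,1}:=v_j,\qquad V_{j,k+1}:=V_{j,k}V_{j+1,k}\cdots V_{j+J-1,k}.
$$

*Step 3.* Let $W$ consist of $N$ copies of $V_{0,N}$, followed by $N$ copies of $V_{1,N}$, and so on up to $V_{J-1,N}$. Set $\ell:=|W|$ and $T:=\ell\tau$. The probing input $u_W:[0,T)\to\mathbb R^m$ reads one letter of $W$ per interval of length $\tau$. It equals $0$ for the letter $0$, and the $i$-th unit vector for a letter $i\ge1$.

*Step 4.* Compute the reconstruction coefficients $b_{w,p}$, $|w|<N$, $0\le p\le\ell$, from Lemma 3. They depend only on $m$ and $N$.

Since $\ell\le\Lambda$ by Lemma 3, we have $T\to0$ as $N\to\infty$. We put $h:=\delta/3$ and take $N$ so large that $T<h$.

### 3.3 Feedback law

The *predictor of order $n$* is the bilinear system

$$
\dot\xi_w(t)=\sum_{i=0}^m u_i(t)\,\xi_{iw}(t)\quad(|w|<n),\qquad \xi_w(t)=0\quad(|w|\ge n),\tag{3.2}
$$

with $\xi_w(t)\in\mathbb R^m$. It contains no system parameters.

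A probe is applied on each interval $[jh,jh+T)$, $j=0,1,\dots$. It is *successful* if the samples at $jh+p\tau$, $0\le p\le\ell$, are all received. The first probe is successful by Assumption 4. At the end of each successful probe the order is set to $N$ and the state is reset to

$$
\xi_w(jh+T):=\tau^{-|w|}\sum_{p=0}^{\ell}b_{w,p}\,y_{\rm m}(jh+p\tau),\qquad |w|<N.\tag{3.3}
$$

Between resets the predictor runs with the applied input $u$, also during probes. Having run with order $n\ge1$ for the time $1/\omega_n$, it passes to order $n-1$ by setting the components with $|w|=n-1$ to zero. The order $n(t)$ and the state $\xi(t)$ are taken right-continuous. With $\hat x:=(\xi_\emptyset,\xi_0,\dots,\xi_{0^{r-1}})$, the control law is

$$
\boxed{\;u(t)=\begin{cases}u_W(t-jh),& t\in[jh,jh+T)\text{ for some }j,\\[2pt]
-\sigma\big(e_r\big[\varphi(t)(\hat x(t)-x_{\rm ref}(t))\big]\big),&\text{otherwise.}\end{cases}\;}\tag{3.4}
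$$

It requires no advance knowledge of the losses or of the reference.

## 4 Main results

Solutions are understood in the sense of Carathéodory between the switching instants of the controller. There are finitely many such instants in each compact interval.

**Theorem 4.1.** *There are a constant $U$, depending only on $m,r,\varphi,Y,q,\beta,\gamma$, and integers $n_0,N_0$, depending also on $K,H,\delta$ and the weight, with the following property. Let $\vartheta=HU$, $N\ge N_0$, $\varepsilon\le\varepsilon_N$ and*

$$
\Delta+\delta\le\frac{S(N)-S(n_0)}{\mathrm eHU}.\tag{4.1}
$$

*Then, for every system in $\Sigma$, every admissible reference, every $a$ as in Assumption 4 and all errors (2.2), the closed loop (2.1), (3.2)–(3.4) has a unique maximal solution, and*

1. *the solution is global and $z(t)\in Z$ for all $t\ge0$;*
2. $\sup_{t\ge0}\varphi(t)\|e(t)\|<1$;
3. *$\|u(t)\|\le U$ for all $t\ge0$.*

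The proofs of the theorems and of Proposition 4.5 are given in the appendix. Note that the input bound does not depend on $\Delta$ or $\delta$. The next result shows that no controller does essentially better.

**Theorem 4.2.** *With $U$ from Theorem 4.1 there is a constant $C$, independent of $\varepsilon$, such that for all $\varepsilon\in[0,1)$*

$$
\frac{S(\ln(1/\varepsilon))}{5\mathrm eUH}-C\;\le\;\Delta^*(\varepsilon)\;\le\;\frac{S(\ln(1/\varepsilon))}{H}+C,\tag{4.2}
$$

*where $\ln(1/0):=\infty$. The upper bound remains true if $d=0$, the losses are known in advance, and all of $x$ is measured with error at most $\varepsilon$. For $\varepsilon>0$ it is already enforced by two polynomial systems with $\dim\eta=2$.*

**Corollary 4.3.** *The following are equivalent.*

1. *For every $\Delta>0$ there is $\varepsilon>0$ such that $(\Delta,\varepsilon)$ is feasible.*
2. *$(\Delta,0)$ is feasible for every $\Delta>0$.*
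3. *The weight is quasi-analytic.*

This is immediate from (4.2). Typical cases are as follows.

| Class | $\mu_k$ | Order of $\Delta^*(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|---|
| analytic | $k$ | $\ln\ln(1/\varepsilon)$ |
| Denjoy | $k(1+\ln k)$ | $\ln\ln\ln(1/\varepsilon)$ |
| Gevrey, $s>1$ | $k^s$ | bounded, even for $\varepsilon=0$ |

These are worst-case statements about $\Sigma$. Individual systems may tolerate longer losses.

For analytic systems the class constants can be removed from the design, which leaves $N$ as the only tuning parameter.

**Corollary 4.4.** *Use (3.2)–(3.4) with $\mu_k=k(1+\ln k)$ and $\vartheta=1$. Let (2.1) be real analytic, with bounded-input bounded-state internal dynamics and $\Gamma+\Gamma^\top>0$ everywhere. Let $y_{\rm ref}\in\mathcal W^{r,\infty}$ satisfy $\|e_i(0)\|<1$ for $i=1,\dots,r$, and let $\Delta,\delta>0$ be arbitrary. Then, for all sufficiently large $N$ and $\varepsilon\le\varepsilon_N$, assertions 1–3 of Theorem 4.1 hold for every $a$ as in Assumption 4.*

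*Proof.* Choose $Y,q$ as in (2.6) and $R=R_0$. Assumption 1 holds, and compactness of $Z$ provides $\beta,\gamma$ and hence $U$. By Remark 2.1, $\|c_w\|\le K_0H_0^{|w|}|w|!$ on $Z$ for some $K_0,H_0$. As $M_k/k!$ grows faster than any exponential, Assumption 3 holds with $H=1/U$ and some $K$. Then $HU=1$, and (4.1) holds for large $N$ because $S(\infty)=\infty$. ∎

One may hope to gain from the weaker objective of [4], where the funnel is widened after each loss. Part (a) below shows that, for large class constants, this does not change the order in (4.2). Part (b) shows that a global Lipschitz bound cannot replace quasi-analyticity.

**Proposition 4.5.**

(a) *Let $\beta\ge R^3+1$, and let $K,H$ exceed certain constants depending only on $m,r,R,\gamma$. There is $C$ such that, for $\varepsilon\in[0,1)$ and $\Delta\ge S(\ln(1/\varepsilon))+C$, no controller guarantees for all of $\Sigma$ both $\varphi\|e\|<1$ on $[0,\delta]$ and global existence of solutions.*

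(b) *Let $S(\infty)<\infty$ and $\Delta>12S(\infty)+12+2\delta$. Consider the globally Lipschitz, time-varying systems*

$$
\dot y=\alpha(t)\eta+u,\qquad\dot\eta=-\eta+\sqrt{1+y^2},\qquad y(0)=0,\quad\eta(0)=1,\tag{4.3}
$$

*where $\alpha\in C^\infty$ and $|\alpha^{(k)}|\le M_k$ for all $k\ge0$. Even for $\varepsilon=0$, no controller guarantees global bounded solutions for all such $\alpha$ and all $a$ as in Assumption 4.*

## 5 Example

Consider

$$
\dot y=y^3+\eta^2+u,\qquad\dot\eta=-\eta+y^2,\qquad y(0)=2,
$$

with $y_{\rm ref}\equiv2$ and $\varphi\equiv1$. Inside the funnel we have $y>1$. If the input is switched off, then $\dot y\ge y^3$, and the solution blows up in less than half a time unit. Nevertheless, Corollary 4.4 keeps $y$ in $(1,3)$ for any $\Delta$ and $\delta$ once $N$ is large and $\varepsilon\le\varepsilon_N$. The corollary also covers the linear systems of [4], with bounded $\varphi$. For the mass-on-car system the conditions derived there are $\Delta\le0.0501\,$s and $\delta\ge18.8\,$s.

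The price is accuracy. For $m=1$ and $N=2$ the probing word is just $W=010101011010$, but for $N=10$ formula (3.1) gives $\varepsilon_N<10^{-5000}$. The construction therefore establishes feasibility and is not proposed for direct implementation. Its constants are not optimized, but part of the cost is unavoidable. For $\mu_k=k$, Theorem 4.2 implies that every controller needs $\ln(1/\varepsilon)\ge c\,\mathrm e^{H\Delta}$ for large $\Delta$ and some $c>0$.

## 6 Conclusion

For the class $\Sigma$ we have determined, up to constants, the longest measurement loss which is compatible with prescribed performance. It can be made arbitrarily large by increasing the accuracy exactly when the class is quasi-analytic. In that case no widening of the funnel is needed, and the input bound does not depend on the duration of the losses.

The exact factor in (4.2) remains open. It would also be useful to identify subclasses, such as polynomial systems of fixed degree and dimension, which need much less accuracy.

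## Appendix A. Technical lemmas

The first lemma is essentially contained in [2]. We include the short proof.

**Lemma 1.** *There are $\rho\in[q,1)$ and $R_0,C_0>0$, depending only on $r,\varphi,Y,q$, with the following property. If a solution of (2.1) satisfies (2.6) and $\|e_i\|<1$ on $[0,t_1)$ for $i=1,\dots,r$, then on $[0,t_1)$*

$$
\|e_i\|\le\rho\quad(i<r),\qquad\|x\|\le R_0,\qquad\|\dot e_r-\varphi y^{(r)}\|\le C_0\ \text{ a.e.}
$$

*Proof.* From $\varphi e^{(i-1)}=e_i-\sigma(e_{i-1})$ we obtain

$$
\dot e_i=\frac{\dot\varphi}{\varphi}\big(e_i-\sigma(e_{i-1})\big)+\tfrac{\rm d}{{\rm d}t}\sigma(e_{i-1})+\varphi e^{(i)}.\tag{A.1}
$$

Let $i<r$. Suppose that $\sigma(e_{i-1})$ and its derivative are bounded by constants of the stated kind, which is trivial for $i=1$. Since $\varphi e^{(i)}=e_{i+1}-\sigma(e_i)$, we get $\|\dot e_i+\sigma(e_i)\|\le A_i$ for such a constant $A_i$.

Choose $\rho_i\in[q,1)$ with $\rho_i/(1-\rho_i^2)\ge A_i$. Then $\|e_i\|$ does not increase while it exceeds $\rho_i$, so $\|e_i\|\le\rho_i$. This bounds $\sigma(e_i)$, $\dot e_i$ and $\frac{\rm d}{{\rm d}t}\sigma(e_i)$ and completes the induction. The first identity of the proof now bounds $x$, and (A.1) with $i=r$ gives $C_0$. ∎

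The second lemma is a standard majorant estimate.

**Lemma 2.** *Let $n=\dim z$. If at some point every component of $y,g_0,\dots,g_m$ has all partial derivatives of order $j$ bounded by $A^{j+1}M_j$, for all $j\ge0$, then $\|c_w\|\le\sqrt m\,A(2nA^2)^{|w|}M_{|w|}$ at that point.*

*Proof.* Let $k=|w|$. Each component of $c_w$ is a sum of products of $k+1$ such partial derivatives, whose orders add up to $k$. Since $\mu_j/j$ is nondecreasing, $(M_i/i!)(M_j/j!)\le M_{i+j}/(i+j)!$. Hence the sum is bounded by $M_k/k!$ times its value at the origin when all components are replaced by $A/(1-As)$, $s=z_1+\dots+z_n$. That value is

$$
\Big(\frac{nA}{1-As}\frac{\rm d}{{\rm d}s}\Big)^k\frac A{1-As}\Big|_{s=0}=A(nA^2)^k\prod_{j=1}^k(2j-1)\le A(2nA^2)^kk!.\qquad∎
$$

The next lemma shows that one probe determines the state of the predictor.

**Lemma 3.** *We have $\ell\le\Lambda$. There are real numbers $b_{w,p}$, depending only on $m$ and $N$, with $\sum_p|b_{w,p}|\le\Lambda$, such that every solution of (3.2) with $n=N$ and $u=u_W$ satisfies*

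$$
\xi_w(T)=\tau^{-|w|}\sum_{p=0}^\ell b_{w,p}\,\xi_\emptyset(p\tau),\qquad|w|<N.
$$

*Proof.* Since $J\le(m+1)^N$ and $|V_{j,N}|\le NJ^{N-1}$, we have $\ell\le N^2J^N\le\Lambda$. Replacing $\xi_w(t)$ by $\tau^{|w|}\xi_w(\tau t)$, we may assume $\tau=1$.

Define $(D_i\xi)_w:=\xi_{iw}$, which is zero for $|w|=N-1$. Then (3.2) reads $\dot\xi=\sum_iu_iD_i\xi$. Let $\mathcal N^k$ be the span of all products of at least $k$ of the $D_i$, so that $\mathcal N^N=\{0\}$. The letters act on the state by

$$
P_0=\exp D_0,\qquad P_i=\exp(D_0+D_i)\quad(i\ge1),
$$

and a word $v=i_1\cdots i_k$ acts by $P_v=P_{i_k}\cdots P_{i_1}\in I+\mathcal N^1$.

*Step 1: The outputs of the $J$ experiments $v_j$ determine their common initial state.* With $X_i:=P_i-I\in\mathcal N^1$ we have

$$
D_0=\log(I+X_0),\qquad D_i=\log(I+X_i)-\log(I+X_0).
$$

Hence a product of $k$ of the $D_i$ is a noncommutative polynomial of degree less than $N$ in the $X_i$. The absolute values of its coefficients of degree $j$ sum to at most the coefficient of $s^j$ in $(2s/(1-s))^k$. This is at most $3^j$, because the series equals $1$ at $s=1/3$.

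Each monomial of degree $j$ expands into $2^j$ terms $\pm P_v$ with $|v|\le j$. Since $\xi_{i_1\cdots i_k}=(D_{i_k}\cdots D_{i_1}\xi)_\emptyset$, there are numbers $a_{w,j}$ such that for all $\xi$

$$
\xi_w=\sum_{j=0}^{J-1}a_{w,j}\,(P_{v_j}\xi)_\emptyset,\qquad\sum_j|a_{w,j}|\le6^N.\tag{A.2}
$$

*Step 2: All words $V_{j,N}$ act in the same way.* We show that $P_{V_{j,k}}$ is independent of $j$ modulo $\mathcal N^k$. This is clear for $k=1$. Suppose that $P_{V_{j,k}}=Q+Y_j$ with $Q\in I+\mathcal N^1$ and $Y_j\in\mathcal N^k$. The product of these $J$ operators, in any order, equals $Q^J+\sum_jY_j$ modulo $\mathcal N^{k+1}$. This proves the claim for $k+1$. For $k=N$ we conclude that $P:=P_{V_{j,N}}$ does not depend on $j$.

*Step 3: Extrapolation.* The word $W$ consists of $JN$ blocks, numbered $s=0,\dots,JN-1$. By Step 2, block $s$ starts in the state $P^s\xi(0)$, and $\xi(\ell)=P^{JN}\xi(0)$. The function

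$$
\pi_j(s):=\big(P_{v_j}P^s\xi(0)\big)_\emptyset
$$

is a polynomial of degree less than $N$, because $P^s=\sum_{i<N}\binom si(P-I)^i$.

The word $V_{j,N}$ begins with $v_j$. Therefore the $N$ values $\pi_j(s)$, $jN\le s<(j+1)N$, occur among the samples $\xi_\emptyset(p)$. Lagrange's formula expresses $\pi_j(JN)=(P_{v_j}\xi(\ell))_\emptyset$ through these values, with coefficients of absolute sum at most

$$
\sum_{i=0}^{N-1}\frac{(JN)^{N-1}}{i!\,(N-1-i)!}=\frac{(2JN)^{N-1}}{(N-1)!}\le(2\mathrm eJ)^N.
$$

Inserting this into (A.2) with $\xi=\xi(\ell)$ defines the $b_{w,p}$. Their absolute sum is at most $(12\mathrm eJ)^N\le\Lambda$. ∎

We now bound the prediction error. The estimate uses only (2.3) and Assumption 3, and no stability property.

**Lemma 4.** *Let $3\le U\le2^N$, $\vartheta=HU$ and $\varepsilon\le\varepsilon_N$. Suppose that a closed-loop solution satisfies $z\in Z$ and $2+\|u\|_1\le U$ a.e. on $[0,t_1]$. Then for all $t\in[T,t_1]$ and $|w|<n(t)$*

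$$
\|c_w(z(t))-\xi_w(t)\|\le K(\mathrm eH)^{|w|}M_{|w|}\,\mathrm e^{1-n(t)}.\tag{A.3}
$$

*Proof.* *Step 1: Fixed order.* Let $\xi$ solve (3.2) with order $n\le N$ on a subinterval of $[0,t_1]$ starting at $t_0$. Put

$$
B_k:=K\vartheta^kM_k,\qquad E_k(t):=U^k\max_{|w|=k}\|c_w(z(t))-\xi_w(t)\|.
$$

Assumption 3 gives $E_n\le B_n$. For $k<n$, subtract (3.2) from (2.3) and use $\sum_{i=0}^m|u_i|\le U-1$ to obtain

$$
E_k(t)\le E_k(t_0)+\int_{t_0}^t\frac{(U-1)E_{k+1}(s)+\varepsilon B_{k+1}}U\,{\rm d}s\le E_k(t_0)+\int_{t_0}^t\max\{E_{k+1}(s),\varepsilon B_{k+1}\}\,{\rm d}s.
$$

Let $0<\omega\le1/\tau$. Since $\vartheta\tau\le1$, we have $\varepsilon B_k\le(\vartheta\tau)^{n-k}B_k\le B_n\omega^{k-n}$ for $k\le n$. Downward induction on $k$ therefore yields

$$
\Big(\forall\,k<n:\ E_k(t_0)\le B_n\omega^{k-n}\Big)\ \Longrightarrow\ \Big(\forall\,k\le n:\ E_k(t)\le B_n\omega^{k-n}\mathrm e^{\omega(t-t_0)}\Big).\tag{A.4}
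$$

*Step 2: Reset.* Consider a successful probe on $[t_0,t_0+T]$. Let $\xi^\circ$ be the solution of (3.2) of order $N$ with the exact initial values $\xi_w^\circ(t_0)=c_w(z(t_0))$. By (A.4) with $\omega=1/T$, its errors satisfy $E_k^\circ\le\mathrm eB_NT^{N-k}$ during the probe. In particular, the samples differ from those of $\xi^\circ_\emptyset$ by at most $\varepsilon+\mathrm eB_NT^N$.

Apply Lemma 3 to $\xi^\circ$, and use $U^N\le\Lambda$, $T\le\Lambda\tau$ and $\varepsilon\le B_N\tau^N$. For $k<N$, the state (3.3) then satisfies

$$
\begin{aligned}
E_k(t_0+T)&\le(U/\tau)^k\Lambda\big(\varepsilon+\mathrm eB_NT^N\big)+\mathrm eB_NT^{N-k}\\
&\le\big(\Lambda^2+\mathrm e\Lambda^{N+2}+\mathrm e\Lambda^N\big)B_N\tau^{N-k}\\
&\le\Lambda^{N+3}B_N\tau^{N-k}\le B_N\omega_N^{k-N}.
\end{aligned}
$$

*Step 3: Lowering the order.* Suppose that $E_k\le B_n\omega_n^{k-n}$ for all $k<n$ at the beginning of a phase of order $n$. By Step 2 this is true after each reset. The phase lasts at most $1/\omega_n$, so (A.4) gives throughout the phase

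$$
E_k\le\mathrm eB_n\omega_n^{k-n}=B_{n-1}\,\omega_n^{k-(n-1)}.\tag{A.5}
$$

As $\omega_n\ge\omega_{n-1}$, the hypothesis then holds with $n-1$ in place of $n$ when the order is lowered. Thus (A.5) holds in every phase. Finally, $M_n\le M_k\mu_n^{n-k}$ shows that $\mathrm eB_n\omega_n^{k-n}\le\mathrm e^{1+k-n}B_k$. Division by $U^k$ gives (A.3). ∎

The last lemma provides a signal which is almost invisible on $[0,\delta]$ and large later on.

**Lemma 5.** *Let $H,s_2>0$, let $N\ge1$ be an integer, and put $s_1:=(S(N)+2)/H$. There is a trigonometric polynomial $G$, of some period, with $0\le G\le1$ and $|G^{(k)}|\le H^kM_k$ for all $k$, such that*

$$
G\le2\mathrm e^{-N}\ \text{ on }[0,\delta],\qquad G\ge\tfrac14\ \text{ on }[\delta+s_1,\delta+s_1+s_2].
$$

*If $S(\infty)<\infty$, the same holds for $N=\infty$ with a smooth periodic function $G$.*

*Proof.* Let $\Pi:=\delta+2s_1+s_2$. Let $\chi$ be the $2\Pi$-periodic function which equals $0$ on $(\delta+s_1-\Pi,\delta+s_1)$ and $1$ on $[\delta+s_1,\delta+s_1+\Pi]$. Take independent random variables $X_0,\dots,X_N$, where $X_0$ is centred normal with variance $1/(NH^2)$ and $X_k$ is uniform on $[-1/(H\mu_k),1/(H\mu_k)]$ for $k\ge1$. Set $X:=\sum_kX_k$ and $G(t):=\mathbb E\,\chi(t-X)$.

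The derivative of the density of $X_k$, $k\ge1$, is a measure of total variation $H\mu_k$. Placing one derivative on each of these convolution factors gives $|G^{(k)}|\le H^kM_k$ for $k\le N$. Further derivatives are placed on the normal density. By the Cauchy–Schwarz inequality for Hermite polynomials, its $j$-th derivative has $L^1$ norm at most

$$
(H\sqrt N)^j\sqrt{j!}\le H^j\prod_{i=1}^j(N+i)\le H^jM_{N+j}/M_N.
$$

This proves the derivative bounds for all $k$.

Moreover, $\mathbb P(|X|\ge s_1)\le\mathbb P(|X_0|\ge2/H)\le2\mathrm e^{-2N}\le\mathrm e^{-N}$. Hence $G\le\mathrm e^{-N}$ on $[0,\delta]$. On the second interval, symmetry gives $G\ge\mathbb P(-s_1\le X\le0)\ge(1-\mathrm e^{-1})/2>1/4$.

Now replace $G$ by a Fejér mean of high degree. Fejér means converge uniformly. They are convolutions with probability densities, so they preserve $0\le G\le1$ and the derivative bounds. For $N=\infty$, omit $X_0$ and this last step. ∎

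## Appendix B. Proof of Theorem 4.1

*Step 1: Constants.* With $\rho,C_0$ from Lemma 1 put $C_1:=C_0+3\varphi_+\beta$. Choose $\lambda\in[q,1)$ with

$$
\varphi_-\gamma\,\frac{\lambda}{1-\lambda^2}\ge C_1+1,
$$

and set

$$
\bar\lambda:=\frac{1+\lambda}2,\qquad U:=2+\sqrt m\Big(1+\frac{\bar\lambda}{1-\bar\lambda^2}\Big).
$$

The set

$$
\mathcal K:=\{\zeta\in\mathcal D\mid\|e_i[\zeta]\|\le\rho\ (i<r),\ \|e_r[\zeta]\|\le\bar\lambda\}
$$

is compact, since $\zeta_i=e_i[\zeta]-\sigma(e_{i-1}[\zeta])$. Hence there is $\kappa>0$ such that

$$
\zeta\in\mathcal K,\ \|\hat\zeta-\zeta\|\le\varphi_+\kappa\quad\Longrightarrow\quad\hat\zeta\in\mathcal D,\ \ \|\sigma(e_r[\hat\zeta])-\sigma(e_r[\zeta])\|\le1.\tag{B.1}
$$

Choose $n_0\ge r$ with

$$
K\mathrm e^{1-n_0}\sum_{k<r}(\mathrm eH)^kM_k\le\kappa/2.\tag{B.2}
$$

Finally choose $N_0>n_0$ such that all $N\ge N_0$ satisfy $2^N\ge U$ and

$$
(C_1+1)T\le\min\{h,(\bar\lambda-\lambda)/2\}.\tag{B.3}
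$$

*Step 2: The order never falls below $n_0$.* We have $T<h=\delta/3$. For each loss $(t_k^-,t_k^+]$, a probe ends in $(t_k^--h,t_k^-]$ and another starts in $(t_k^+,t_k^++h]$. Both are successful by Assumption 4. Within a period of availability, successful probes follow each other at distance $h$. Consecutive resets are therefore at most $\Delta+2h+T<\Delta+\delta$ apart. By (4.1), $\Delta+\delta\le\sum_{n=n_0+1}^N1/\omega_n$. Thus $n(t)\ge n_0$ for all $t\ge T$.

*Step 3: Existence and accuracy of the prediction.* Between switching instants, the closed loop is an ordinary differential equation on a relatively open domain. It is measurable in $t$ and locally Lipschitz in $(z,\xi)$. Concatenation gives a unique maximal solution on some $[0,t_\infty)$. Let

$$
t^*:=\sup\{t<t_\infty\mid\|e_i\|<1\ (i<r)\text{ and }\|e_r\|<\bar\lambda\text{ on }[0,t]\}.
$$

By (2.6), $t^*>0$. On $[0,t^*)$, Lemma 1 and Assumption 1 give $\varphi(x-x_{\rm ref})\in\mathcal K$ and $z\in Z$.

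We claim that $\|\hat x-x\|\le\kappa/2$ on $[T,t^*)$. The bound $2+\|u\|_1\le U$ holds during probes. By (B.1) it also holds whenever $\|\hat x-x\|\le\kappa$. Suppose that the latter inequality fails somewhere in $[T,t^*)$, and let $t_1$ be the infimum of such times. Then the input bound holds on $[0,t_1)$. Lemma 4, Step 2 and (B.2) give $\|\hat x(t_1)-x(t_1)\|\le\kappa/2$. This contradicts the definition of $t_1$, by right-continuity.

So the input bound holds on $[0,t^*)$, and Lemma 4 yields the claim. In particular, $\|u+\sigma(e_r)\|\le1$ outside the probes.

*Step 4: The funnel is respected.* On $[0,t^*)$, Lemma 1, Assumption 2 and Step 3 give, almost everywhere,

$$
\|\dot e_r\|\le C_1\ \text{ during probes},\qquad\|\dot e_r+\varphi\Gamma\sigma(e_r)\|\le C_1\ \text{ otherwise}.
$$

By the choice of $\lambda$, we have $\frac{\rm d}{{\rm d}t}\|e_r\|\le-1$ outside the probes whenever $\|e_r\|\ge\lambda$.

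Let $t<t^*$ with $\|e_r(t)\|>\lambda$, and let $s<t$ be the last time with $\|e_r(s)\|=\lambda$. The probes occupy a subset of $[s,t]$ of measure at most $T(1+(t-s)/h)$. Hence, by (B.3),

$$
\|e_r(t)\|\le\lambda-(t-s)+(C_1+1)T\Big(1+\frac{t-s}h\Big)\le\frac{\lambda+\bar\lambda}2<\bar\lambda.
$$

Together with $\|e_i\|\le\rho$ for $i<r$, this shows $t^*=t_\infty$.

*Step 5: The solution is global.* Suppose that $t_\infty<\infty$. Since $z\in Z$ and $u$ is bounded, $z$ extends continuously to $t_\infty$. If $t_\infty\ge T$, the linear equation (3.2) and the switching rules define $\xi(t_\infty)$, and Lemma 4 gives $\|\hat x-x\|\le\kappa/2$ at $t_\infty$ as well. By (B.1), the control law is defined near this point. So the solution can be continued, which is a contradiction.

Assertions 1–3 now follow, with $\varphi\|e\|=\|e_1\|\le\max\{\rho,\bar\lambda\}$. ∎

## Appendix C. Proofs of Theorem 4.2 and Proposition 4.5

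Write $L:=\ln(1/\varepsilon)$.

### Proof of Theorem 4.2

*Step 1: Lower bound.* Let $L<\infty$ be large. Let $N$ be the largest integer with $N\le\lceil L^{1/5}\rceil$ and $\mu_N\le L$. Then $N\to\infty$ as $L\to\infty$, and by (3.1)

$$
\ln(1/\varepsilon_N)=N\ln\mu_N+O(N^4)=o(L).
$$

Thus $N\ge N_0$ and $\varepsilon\le\varepsilon_N$ for large $L$.

We claim that $S(L)\le5S(N)+1$. If $N<\lceil L^{1/5}\rceil$, then $\mu_k>L$ for all $k>N$, so $S(L)\le S(N)+1$. Otherwise $L\le N^5$, and monotonicity of $\mu_k/k$ gives

$$
S(N^5)-S(N)\le\frac N{\mu_N}\sum_{N<k\le N^5}\frac1k\le4\,\frac N{\mu_N}\ln N\le4\,\frac N{\mu_N}\sum_{k\le N}\frac1k\le4S(N).
$$

Theorem 4.1 now yields the lower bound for large finite $L$. (To define (3.4) as a controller for arbitrary data, set $u=0$ from the first time at which it is undefined or exceeds $U$ in norm.) For the remaining finite $L$ the bound holds after enlarging $C$. The case $\varepsilon=0$ follows from $\Delta^*(0)\ge\Delta^*(\varepsilon)$ for all $\varepsilon>0$.

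*Step 2: Two systems in $\Sigma$.* For the upper bound we may assume $S(L)<\infty$. Fix an integer $n_1\ge1$ with $2\beta\mathrm e^{\delta-n_1}\le1$. Apply Lemma 5 with

$$
N:=\lceil L\rceil+n_1,\qquad s_2:=\big(8\,r!/(\beta\varphi_-)\big)^{1/r},
$$

where $N=\infty$ if $\varepsilon=0$. Let $\dot\eta=Q\eta$, $\eta(0)=(1,0)$, be the planar rotation with the same period as $G$. There is a function $F$ on $\mathbb R^2$ with $F(\eta(t))=G(t)$. It can be chosen polynomial for $\varepsilon>0$ and smooth for $\varepsilon=0$. With the first unit vector $\mathbf b\in\mathbb R^m$, consider for $j\in\{0,1\}$

$$
y^{(r)}=j\beta F(\eta)\mathbf b+\gamma u,\qquad\dot\eta=Q\eta,\qquad x(0)=0.\tag{C.1}
$$

Assumptions 1 and 2 hold with $Z=\{\|x\|\le R\}\times\{\|\eta\|=1\}$. On $Z$, the only Lie derivatives which may be non-zero satisfy

$$
\|c_{0^k}\|\le R\quad(k<r),\qquad\|c_{i0^{r-1}}\|=\gamma\quad(i\ge1),\qquad\|c_{0^{r+k}}\|\le\beta H^kM_k\quad(k\ge0).
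$$

By (2.4), both systems belong to $\Sigma$. The reference $y_{\rm ref}=0$ is admissible for both.

*Step 3: No controller serves both systems.* Let $t_1:=\delta+s_1+s_2$, and let the measurement be lost exactly on $(\delta,t_1]$. Suppose that some controller has the property in Definition 2 with $\Delta\ge s_1+s_2$. Let $u$ be an input which it generates for $j=0$ with $\nu=d=0$. Apply the same function $u$ to the system $j=1$.

The two outputs differ by $v\mathbf b$, where $v^{(r)}=\beta G$ with zero initial values. On $[0,\delta]$ we have

$$
\|(v,\dot v,\dots,v^{(r-1)})\|\le2\beta\mathrm e^{\delta-N}\le\varepsilon.
$$

So an admissible sensor error makes the data of both systems coincide on $[0,t_1]$, even if all of $x$ is measured. By causality, $u$ is a closed-loop input on $[0,t_1]$ for $j=1$ as well.

However, $G\ge0$ everywhere and $G\ge1/4$ on $[t_1-s_2,t_1]$. Hence $v(t_1)\ge\beta s_2^r/(4\,r!)=2/\varphi_-$, and one of the two outputs violates (2.5). Therefore

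$$
\Delta^*(\varepsilon)\le s_1+s_2\le\frac{S(L)+n_1+3}H+s_2.\qquad∎
$$

### Proof of Proposition 4.5

(a) Again assume $S(L)<\infty$. Take $G$ from Lemma 5 with $1$ in place of $H$, with $s_2:=(4\,r!)^{1/r}$ and with $N=\lceil L\rceil+n_1$, where $n_1$ is fixed below. Replace the first equation in (C.1) by

$$
y^{(r)}=\big(y_1^3+jF(\eta)\big)\mathbf b+\gamma u.
$$

On the invariant set $\|\eta\|=1$ use the local coordinates $(x,s)$, in which $\dot s=1$ and $F=G(s)$. Lemma 2 then gives Assumption 3 with constants depending only on $m,r,R,\gamma$. So both systems lie in $\Sigma$.

Suppose that a controller as in the statement exists, and let the measurement be lost exactly on $(\delta,\delta+\Delta]$. Let $u$ be its input for $j=0$ with $y_{\rm ref}=0$ and $\nu=d=0$, and let $p$ be the first component of the resulting output. Apply $u$ to the system $j=1$. The outputs differ by $v\mathbf b$, where

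$$
v^{(r)}=\big(3(p+v/2)^2+v^2/4\big)\,v+G
$$

with zero initial values. The coefficient of $v$ and the forcing are nonnegative. Hence $v,\dots,v^{(r-1)}\ge0$ and $v^{(r)}\ge v^3/4+G$ as long as $v$ exists.

On $[0,\delta]$ we have $|p|\le1/\varphi_-$. By Grönwall's lemma, $\|(v,\dots,v^{(r-1)})\|\le C'\mathrm e^{-N}$ there as long as $v\le1$, with $C'$ independent of $N$. Choose $n_1\ge1$ with $C'\mathrm e^{-n_1}\le1$. Then this norm is at most $\varepsilon$ on all of $[0,\delta]$. As before, $u$ is a closed-loop input for $j=1$ until the loss ends.

By the time $\delta+s_1+s_2$, the function $v$ has reached $1$. Once $v\ge2^i$, the inequality $v^{(r)}\ge v^3/4$ forces it to reach $2^{i+1}$ within the further time $s_24^{-i/r}$. These times are summable. So $v$ blows up before $\delta+S(L)+C$ for a suitable $C$, which is a contradiction.

(b) Put $s_0:=S(\infty)+1$. Convolve the indicator function of $[s_0,\Delta-s_0]$ with the distribution of $X$ from Lemma 5, for $H=1$ and $N=\infty$. The result $G$ is supported in $[1,\Delta-1]$, equals $1$ on $[2s_0,\Delta-2s_0]$, and satisfies $G\ge0$ and $|G^{(k)}|\le M_k$.

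Let periods of availability of length $\delta$ alternate with losses of length $\Delta$. Suppose that a controller guarantees global bounded solutions. We choose signs $\epsilon_k=\pm1$ in

$$
\alpha(t)=\sum_k\epsilon_k\,G(t-t_k^-)
$$

recursively. Given $\epsilon_1,\dots,\epsilon_{k-1}$ and the solution up to $t_k^-$, the input up to $t_k^+$ does not depend on $\epsilon_k$. Denote the two continuations by $(y_\pm,\eta_\pm)$, and put $v:=y_+-y_-$ and $p:=\eta_++\eta_-$. By (4.3), $\eta_\pm>0$ and

$$
\dot v=G(t-t_k^-)\,p\ge0,\qquad\dot p\ge-p+v,\qquad v(t_k^-)=0.
$$

Hence $p\ge2\mathrm e^{-2s_0}\eta(t_k^-)$ at the time $t_k^-+2s_0$. While $G=1$, we have $\frac{\rm d}{{\rm d}t}(p+2v)\ge p+v\ge\frac12(p+2v)$. At $\bar t:=t_k^+-2s_0$ this gives

$$
p(\bar t)+2v(\bar t)\ge2\mathrm e^{\Delta/2-4s_0}\eta(t_k^-).
$$

Since $v$ is nondecreasing and $1-\mathrm e^{-2s_0}\ge2\mathrm e^{-2s_0}$,

$$
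p(t_k^+)\ge\mathrm e^{-2s_0}p(\bar t)+(1-\mathrm e^{-2s_0})v(\bar t)\ge2\mathrm e^{\Delta/2-6s_0}\eta(t_k^-).
$$

Choose the sign for which $\eta(t_k^+)$ is larger. Afterwards $\dot\eta\ge-\eta$ for every input, so

$$
\eta(t_{k+1}^-)\ge\mathrm e^{\Delta/2-6s_0-\delta}\,\eta(t_k^-).
$$

The factor exceeds $1$ by the hypothesis on $\Delta$. Thus $\eta$ is unbounded, which is a contradiction. ∎
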